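# The Worst-Case Price of Differential Privacy in Network Routing, up to Polylogarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

A routing policy assigns a unit flow to every origin-destination (OD) pair of a network. Tsao, Gopalakrishnan, Yang and Pavone showed that such a policy can be computed from private requests, and that under regularity assumptions it becomes optimal as the amount of data grows. Their work leaves open how much routing quality privacy must cost in a large network.

In this paper we determine the worst-case cost up to polylogarithmic factors. Consider any directed network, any $\epsilon\in(0,1]$, and an operator who sees the current requests and has a public upper bound on demand. We give an $\epsilon$-differentially private algorithm, with $\delta=0$, that routes every request and can be set to meet either of two guarantees with high probability. For unit capacities, its congestion is at most $\mathrm{OPT}+\tilde O(\sqrt{\mathrm{OPT}/\epsilon}+1/\epsilon)$. For polynomial latencies of bounded degree with non-negative coefficients, its total travel time is at most that of the optimal flow with $\tilde O(1/\epsilon)$ extra vehicles on each link. The hidden factors are polylogarithmic in the network size, the demand bound, the time horizon and the inverse failure probability. The guarantees hold in every period while requests start and end, under one privacy budget. We also construct networks on which both bounds are tight up to these factors, even when $\delta\le\epsilon/30$ is allowed.

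## 1 Introduction

A network operator needs to know the demand in order to route it well, but individual trips are sensitive. Tsao et al. [TGYP22] proved that a feasible flow cannot be published privately, because flow conservation exposes origins and destinations. They proposed publishing a *routing policy* instead. A policy specifies a unit flow for every OD pair, whether or not anyone travels between that pair, so its feasibility reveals nothing.

The next question is how good a private policy can be. The guarantee in [TGYP22] needs a smooth, strongly convex objective and a stationary demand distribution, and its constant is exponential in the squared condition number. Its authors name non-smooth objectives, non-stationary demand and user-level privacy as open directions.

There are reasons to expect the cost of privacy to grow polynomially with the network. A perfectly private policy is an oblivious routing, which can lose a factor $\Omega(\sqrt n)$ in congestion on a directed network with $n$ vertices [ACFKR03]. Noise added to each OD count accumulates on links that serve many pairs. Noise added to each link must cover the many links that one trip uses. For general allocation problems with $m$ resources, a supply of order $\sqrt m/\epsilon$ per resource is necessary [HZ18].

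We show that routing avoids these polynomial losses. On a link that carries $y$ vehicles, the error due to privacy is $\tilde O(\sqrt{y/\epsilon}+1/\epsilon)$. For constant $\epsilon$ this is, up to logarithms, the size of the fluctuation that Poisson traffic already has.

### 1.1 Statement of Contributions

Our main result concerns an arbitrary *routing rule*, meaning any map from demands to policies. Given a public bound on demand, we privately compute a synthetic demand with the following property, which holds with high probability. The policy that the rule selects for the synthetic demand produces nearly the same link loads on the true demand as on the synthetic one (Theorems 3 and 4). The algorithm satisfies pure differential privacy and runs online while requests start and end. The number of calls to the rule is polynomial in the network size, the horizon and the demand bound.

Suitable rules turn this property into the congestion and travel time bounds in the abstract, and into a bound for arbitrary convex link costs (Theorem 2). Theorem 1 gives the matching lower bounds. Theorem 5 shows that, for Poisson demand, a policy that is near-optimal for the mean demand can be learned from past days alone.

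The results are theoretical. Our constants are large, and we make no claim about practical performance.

### 1.2 Related Work

Private routing games were studied in [DKBS15, RRUW15], and jointly private convex programs and packing problems in [HHRW16, HZ18]. For bounded Lipschitz latencies and $k$ players, [RRUW15] computes a flow whose average latency exceeds the optimum by $\tilde O(m^{5/4}\sqrt{k/\epsilon})$. The guarantees of [HHRW16, HZ18] also have polynomial factors in $m$. The lower bound of [HZ18] lets agents request arbitrary bundles. It does not apply to routing, where there are only $n^2$ OD pairs.

Our algorithm builds on private multiplicative weights [HR10]. Ullman [Ull15] applied that method to convex minimization by turning first-order conditions into linear queries, and Section 3 uses a related idea. The closest result is PREM [GGK+25], which answers a fixed family of queries on static data with relative error. Its additive error is polylogarithmic when $\delta>0$, and grows as the square root of the number of records when $\delta=0$. Our queries are link loads under a policy that itself depends on the answers, so no polynomial-size family is available in advance. Relative error under continual observation is studied for maxima and minima of sums in [LWY26].

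Charging a person only for the positive tests in which they take part is due to [KMS21, CL23]. Nikolov and Tang [NT26] combine it with a layered Euclidean update to obtain additive error for adaptive queries. These analyses need $\delta>0$. Subsampling gives a pure version [GKK+24], whose noise is linear in the number of charges. Fitzsimons [Fit26] obtains a square-root additive error rate under pure privacy, by an information-theoretic modification of the distribution of multiplicative weights transcripts. We also modify that distribution, using an explicit mixture that can be sampled online. Our potential function borrows exponential reweighting from boosting [FS97].

The lower bound is a reconstruction argument in the style of [DN03]. It uses unique-path graphs like those of [Hes03], and flexible agents who fill the remaining capacity as in [HZ18]. Point-line systems were used for private shortest paths in [GKMN22].

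## 2 Model

### 2.1 Network, Demand, and Routing Policies

We write $(v)_+=\max(v,0)$, and $\mathrm e$ for the base of the natural logarithm.

**Definition 1 (Routing Policy [TGYP22]).** Let $G=(V,E)$ be a directed graph with $n\ge2$ vertices and $m\ge1$ links. Let $W$ be the set of pairs $(o,d)$ with $o\ne d$ that are joined by a path. A routing policy $x=(x^w)_{w\in W}$ consists of a unit $w$-flow $x^w\in[0,1]^E$ for each pair. The set of policies is $\mathcal X$. For a demand $\Lambda\in\mathbb R_+^W$, the load on link $e$ is
$$y_e(x,\Lambda)=\sum_{w\in W}\Lambda(w)\,x^w_e .$$

**Definition 2 (Costs).** A *cost* is a function of the loads of one of two kinds.

- *Total travel time* is $\Phi(y)=\sum_e\varphi_e(y_e)$. Here $\varphi_e(v)=vf_e(v)$ for a latency function $f_e:\mathbb R_+\to\mathbb R_+$. We assume only that $\varphi_e$ is convex, which makes it non-decreasing.
- *Congestion* is $\Phi(y)=\max_e y_e/c_e$, for capacities $c_e>0$.

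In both cases $\mathrm{OPT}(\Lambda)=\min_{x\in\mathcal X}\Phi(y(x,\Lambda))$.

**Definition 3 (Requests).** Time is divided into periods $1,\dots,H$. A request $u=(w,t_1,t_2)$ asks for one unit of flow for the pair $w$ in every period from $t_1$ to $t_2$. A data set $D$ is a finite multiset of requests, and $\Lambda_t(w)$ is the number of requests for $w$ that are active in period $t$. In period $t$ the operator sees the active requests and their first periods, and then publishes a policy. It knows nothing about future arrivals or departures.

**Assumption 1 (Bounded Demand).** There is a public number $\lambda_{\max}$ with $\Lambda_t(w)\le\lambda_{\max}$ for all $t$ and $w$.

This assumption is needed for accuracy only. The case $H=1$ is the deterministic policy problem of [TGYP22].

### 2.2 Privacy Requirements

**Definition 4 (Differential Privacy).** Two data sets are adjacent if one is obtained from the other by adding a request. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if
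$$\mathbb P[\mathcal A(D)\in S]\le \mathrm e^\epsilon\,\mathbb P[\mathcal A(D')\in S]+\delta$$
for all adjacent $D,D'$ and all events $S$. Here $\mathcal A(D)$ is everything published in all $H$ periods. When $\delta=0$ we say that $\mathcal A$ is $\epsilon$-differentially private.

We assume $0<\epsilon\le1$ throughout.

**Remark 1 (User-Level Privacy).** Requests that last one period give the request-level adjacency of [TGYP22]. A commuter who makes the same trip in every period is also a single request. For a user with $k$ requests, $\epsilon$-differential privacy implies $k\epsilon$-differential privacy.

### 2.3 Limits of Differentially Private Routing

**Theorem 1 (Lower Bound).** Let $k\ge1$ be an integer, $Y=k\lfloor1/\epsilon\rfloor$ and $\delta\le\epsilon/30$. There is an acyclic network with $O(k^8)$ links, unit capacities and linear latencies, together with a random one-period demand $\Lambda\le Y$, for which the following holds. The optimal congestion is always $Y$, and the policy $x$ of any $(\epsilon,\delta)$-differentially private algorithm satisfies
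$$\mathbb E\max_e y_e(x,\Lambda)\ge Y+\frac{\sqrt{Y/\epsilon}}{8000},\qquad \mathbb E\sum_e\varphi_e(y_e(x,\Lambda))\ge\mathbb E\sum_e\varphi_e\Big(y^*_e+\frac1{600\epsilon}\Big),$$
where $y^*$ is a load vector of minimum travel time.

*Proof.* Put $\theta=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$, $\ell=34^2k$ and $Q=\ell k^2$.

**Stations and lines.** A *station* is a pair $(j,z)$ with $0\le j<\ell$ and $z\in\mathbb Z_Q^2$. For $z\in\mathbb Z_Q^2$ and $s\in\{1,\dots,k\}$, the *line* $(z,s)$ consists of the $\ell$ stations $(j,z+j(s,s^2))$. There are $P=\ell Q^2$ stations and $R=kQ^2$ lines, and each station lies on $k$ lines.

Two distinct lines share at most one station. Sharing stations in layers $j\ne j'$ would give $(j-j')(s-s')\equiv0\pmod Q$, which forces $s=s'$ and then $z=z'$. Let $A\in\{0,1\}^{P\times R}$ be the incidence matrix.

**The network.** Each station $v$ has two *main links* $e_v^+$ and $e_v^-$, each with its own endpoints and with latency $f(y)=y$. The following additional links have latency zero.

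- For each sign, each $j<\ell-1$ and each $s$, the head of $e^\pm_{(j,z)}$ is joined to the tail of $e^\pm_{(j+1,z+(s,s^2))}$.
- A new source $o_v$ is joined to the tails of $e_v^\pm$, and their heads are joined to a new sink $d_v$.

The pair $(o_v,d_v)$ has exactly two paths. Each line has a $+$ copy and a $-$ copy, and each copy is the only path between its endpoints. To see this, suppose that a path between those endpoints takes steps $s_1,\dots,s_{\ell-1}$. Then $\sum s_j\equiv(\ell-1)s$ and $\sum s_j^2\equiv(\ell-1)s^2$ modulo $Q$. All four numbers lie in $[0,Q)$, so the congruences are equalities, and $\sum(s_j-s)^2=0$.

**The demand.** Draw $\xi\in\{\pm1\}^R$ uniformly. Place $\theta$ requests between the endpoints of copy $\xi_i$ of each line $i$, and $Y=\theta k$ requests on each pair $(o_v,d_v)$. Write the fraction of the latter that $x$ sends through $e_v^+$ as $(1-X_v/k)/2$, and put $\Gamma=A\xi-X$. The load on $e_v^\pm$ is then $Y\pm\theta\Gamma_v/2$.

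Every other link carries at most the load of an adjacent main link. Hence $X=A\xi$ is optimal for both costs, and
$$\max_e y_e=Y+\tfrac\theta2\|\Gamma\|_\infty,\qquad \sum_e\varphi_e(y_e)=2PY^2+\tfrac{\theta^2}2\|\Gamma\|_2^2.\tag{1}$$

**Privacy hides the signs.** Flipping $\xi_i$ takes $2\theta\le2/\epsilon$ additions and removals. Applying Definition 4 that many times shows that the two output distributions satisfy its inequality with parameters $(2,1/2)$, since $2\theta\mathrm e^2\delta\le1/2$. The two error probabilities $\alpha_+,\alpha_-$ of any guess of $\xi_i$ from $x$ therefore satisfy $1-\alpha_\pm\le\mathrm e^2\alpha_\mp+1/2$. Their average is at least $1/(2+2\mathrm e^2)\ge1/17$.

Let $\bar\xi=\mathbb E[\xi\mid x]$ and $\Sigma=\mathbb E(\xi-\bar\xi)(\xi-\bar\xi)^\top$. Guessing the sign of $\bar\xi_i$ shows that $\Sigma_{ii}\ge1/17$. Also $0\preceq\Sigma\preceq I$, so $\|\Sigma\|_F\le\sqrt R$.

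We have $A^\top A=\ell I+C$, where $C$ is a 0/1 matrix with at most $\ell k$ ones in each row. Put $\Gamma'=\Gamma-\mathbb E[\Gamma\mid x]=A(\xi-\bar\xi)$. Then
$$\mathbb E\|\Gamma\|_2^2\ge\mathbb E\|\Gamma'\|_2^2=\ell\operatorname{tr}\Sigma+\operatorname{tr}(C\Sigma)\ge\frac{\ell R}{17}-R\sqrt{\ell k}=\frac{Pk}{34}.\tag{2}$$

**Travel time.** By (1) and (2), the expected excess travel time is at least $P\theta^2k/68$. Adding $1/(600\epsilon)\le\theta/300$ to every optimal load costs at most $P\theta^2k\,(4/300+2/300^2)$, which is smaller.

**Congestion.** Since $(A\xi)_v$ is a sum of $k$ independent signs, $\mathbb E\Gamma_v'^4\le16\cdot3k^2$. Hölder's inequality gives $\mathbb E|\Gamma'_v|\ge(\mathbb E\Gamma_v'^2)^{3/2}/(7k)$. Moreover $\mathbb E|\Gamma'_v|\le2\mathbb E|\Gamma_v|$. Averaging over $v$ and using (2) with Jensen's inequality,
$$\mathbb E\|\Gamma\|_\infty\ge\frac{(k/34)^{3/2}}{14k}\ge\frac{\sqrt k}{2800}.$$
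The claim follows from (1), because $\theta\sqrt k\ge\sqrt{Y/(2\epsilon)}$. ∎

## 3 Consistent Demand Formulation of Network Flow

We will not try to estimate the whole demand accurately. We ask only that a synthetic demand correctly predict the loads of the one policy that is chosen for it.

**Definition 5 (Routing Rule).** A routing rule is any map $\pi:(0,\infty)^W\to\mathcal X$.

**Definition 6 (Consistent Demand).** Let $\hat\Lambda\in(0,\infty)^W$, and put $x=\pi(\hat\Lambda)$, $\hat y=y(x,\hat\Lambda)$ and $y=y(x,\Lambda)$. We say that $\hat\Lambda$ is *$B$-consistent* with $\Lambda$ under $\pi$ if
$$|y_e-\hat y_e|\le\sqrt{B\hat y_e}+B\qquad\text{for every }e\in E.\tag{3}$$

**Theorem 2 (Consistency Implies Near-Optimality).** Fix $B>0$. In each case below there is a rule $\pi$, defined by a convex program, such that the conclusion holds for $y=y(\pi(\hat\Lambda),\Lambda)$ whenever $\hat\Lambda$ is $B$-consistent with $\Lambda$ under $\pi$.

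**(a)** For any cost $\Phi$ of Definition 2, there is $z\in\mathbb R_+^E$ with
$$\Phi(z)\le\mathrm{OPT}(\Lambda)\qquad\text{and}\qquad y_e\le z_e+2\sqrt{Bz_e}+6B\quad\text{for every }e.$$
In particular, for congestion with unit capacities, $\max_ey_e\le\mathrm{OPT}+2\sqrt{B\cdot\mathrm{OPT}}+6B$.

**(b)** Suppose every $f_e$ is a polynomial with non-negative coefficients and degree at most $r$, where $r\ge1$. Then for every policy $x^*$,
$$\sum_e\varphi_e(y_e)\le\sum_e\varphi_e\big(y_e(x^*,\Lambda)+8r^2B\big).$$

The proof rests on a feature of the policy formulation: $\mathcal X$ is a product over OD pairs, and it does not depend on the demand.

**Lemma 1 (Transfer of Prices).** Let $p\in\mathbb R^E$ and $\hat\Lambda\in(0,\infty)^W$. If $x$ minimizes $p\cdot y(\cdot,\hat\Lambda)$ over $\mathcal X$, then it minimizes $p\cdot y(\cdot,\Lambda)$ for every $\Lambda\ge0$.

*Proof.* Since every $\hat\Lambda(w)$ is positive, each $x^w$ minimizes $p\cdot x^w$ separately. ∎

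**Lemma 2 (Trimmed Loads).** Let $\Phi$ be a cost. Let $\psi:\mathbb R\to\mathbb R_+$ be convex and zero on $(-\infty,0]$, and apply it to vectors coordinatewise. There is a rule, defined by a convex program, for which $\psi(\hat y)\le y$ implies $\Phi(\psi(\hat y))\le\mathrm{OPT}(\Lambda)$.

*Proof.* The function $\psi$ is continuous and non-decreasing. Let $z=\psi(\hat y)$, and let $y^*$ be an optimal load vector for $\Lambda$. The rule will minimize a finite, non-decreasing convex function of $y(x,\hat\Lambda)$. At the minimizer, this function has a subgradient $p\ge0$ for which $x$ minimizes $p\cdot y(\cdot,\hat\Lambda)$. By Lemma 1,
$$p\cdot y^*\ge p\cdot y\ge p\cdot z.\tag{4}$$

For travel time, extend $\varphi_e$ by zero to negative arguments and let $\varphi'_e$ be its right derivative. Minimize $\sum_e\int_0^{\hat y_e}\varphi_e'(\psi(v))\,dv$. Each integrand is non-decreasing, so the objective is convex. The one-sided limits of the integrand at $\hat y_e$ lie in $\partial\varphi_e(z_e)$, so $p_e\in\partial\varphi_e(z_e)$. By (4),
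$$\Phi(y^*)\ge\Phi(z)+p\cdot(y^*-z)\ge\Phi(z).$$

For congestion, minimize $\max_e\psi(\hat y_e)/c_e$. We may assume $\Phi(z)>0$. The subgradients of $\psi$ are positive wherever $\psi$ is positive. Thus $p\neq0$, and $p$ is supported on links with $z_e=\Phi(z)c_e$. By (4),
$$\Phi(y^*)\,p\cdot c\ge p\cdot y^*\ge p\cdot z=\Phi(z)\,p\cdot c.\qquad∎$$

*Proof of Theorem 2.* (a) Apply Lemma 2 with $\psi(v)=(v-\sqrt{Bv}-B)_+$ for $v\ge0$. By (3), the vector $z=\psi(\hat y)$ satisfies $z\le y$, so $\Phi(z)\le\mathrm{OPT}(\Lambda)$. Solving the quadratic inequality $\hat y_e-\sqrt{B\hat y_e}-B\le z_e$ gives $\sqrt{\hat y_e}\le\sqrt{z_e}+2\sqrt B$. Therefore
$$y_e\le z_e+2\big(\sqrt{B\hat y_e}+B\big)\le z_e+2\sqrt{Bz_e}+6B.$$

(b) Let the rule minimize $\sum_e\varphi_e(\hat y_e+2rB)$. Put $v_e=\hat y_e+2rB$ and $p_e=\varphi_e'(v_e)$, and write $y^*=y(x^*,\Lambda)$. By first-order optimality and Lemma 1, $p\cdot y\le p\cdot y^*$.

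From (3) and $\sqrt{B\hat y_e}\le\hat y_e/r+rB/4$ we get $y_e\le(1+1/r)v_e$. From (3) and the Cauchy–Schwarz inequality we get
$$(y_e-v_e)^2\le\big(\sqrt{B\hat y_e}+3rB\big)^2\le(B+4.5rB)(\hat y_e+2rB)\le5.5\,rB\,v_e.$$

The polynomial $\varphi_e''$ has non-negative coefficients and degree at most $r-1$. On $[0,(1+1/r)v_e]$ it is therefore at most $\mathrm e\,\varphi_e''(v_e)\le\mathrm e\,r\,p_e/v_e$. Since $5.5\,\mathrm e/2\le8$, Taylor's theorem gives
$$\varphi_e(y_e)\le\varphi_e(v_e)+p_e\,(y_e-v_e+8r^2B).$$
Summing over links, and then using $p\cdot y\le p\cdot y^*$ and convexity,
$$\sum_e\varphi_e(y_e)\le\sum_e\big[\varphi_e(v_e)+p_e(y^*_e+8r^2B-v_e)\big]\le\sum_e\varphi_e(y_e^*+8r^2B).\qquad∎$$

## 4 Differentially Private Computation of Consistent Demands

Fix a failure probability $\beta\in(0,1)$ and set
$$U=n^2H,\qquad M=\lambda_{\max}+1,\qquad L=\lceil\ln(8mUM/\beta)\rceil\ge4,$$
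$$K=\frac{4L}\epsilon,\qquad b=\frac{18L^{3/2}}\epsilon,\qquad\tau=3Lb,\qquad B=243L\tau=O\Big(\frac{L^{7/2}}\epsilon\Big).\tag{5}$$

A *cell* is a pair $i=(w,t')\in W\times\{1,\dots,H\}$, so there are at most $U$ cells. In period $t$, the *true weight* of the cell is
$$h_i=\frac1U+\#\{(w,t',t_2)\in D:\ t_2\ge t\}.$$
It never increases with $t$, and the operator knows it once $t\ge t'$. The algorithm maintains a *synthetic weight* $g_i\in[1/U,M]$ and an *exposure* $s_i\ge0$ for each cell. We call $\lfloor s_i\rfloor$ the *level* of the cell.

The algorithm also holds secret integers $\nu_u^+,\nu_u^-\ge0$ for every possible request $u$. These *phantom counts* are independent of the data, and with high probability they are all zero.

The data are accessed only through the following test.

**Definition 7 (Test).** In period $t$, with current policy $x$, the test for link $e$, level $j$ and sign $\sigma\in\{\pm1\}$ sets
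$$a_{(w,t')}=x^w_e\,\mathbb 1\big[t'\le t,\ \lfloor s_{(w,t')}\rfloor=j\big],\qquad\eta=\sqrt{\frac{\tau}{a\cdot g+\tau}},\qquad Z=\sigma\eta\;a\cdot(h-g).$$
For a possible request $u=(w,t_1,t_2)$, let $\Delta_u=\sigma\eta\,a_{(w,t_1)}\mathbb 1[t\le t_2]/b$. This is the change in $Z/b$ caused by adding $u$ to the data. The test *fires* with probability $\Omega/(1+\Omega)$, where the odds are
$$\Omega=\exp\Big(\frac{Z-7\tau}b\Big)\prod_u(1+K\Delta_u)^{\nu^+_u}(1-K\Delta_u)^{\nu^-_u}.\tag{6}$$
The odds are positive, because $K|\Delta_u|\le K/b\le1/2$.

> **Algorithm 1: Private Consistent Demand**
>
> **Input:** requests (online), a rule $\pi$, and parameters $\epsilon,\beta,\lambda_{\max}$.
>
> 1. Draw all phantom counts independently, with $\mathbb P[\nu^\pm_u=k]=(1-\mathrm e^{-2L})\mathrm e^{-2Lk}$ for $k\ge0$.
> 2. Set $g_i\leftarrow1/U$ and $s_i\leftarrow0$ for all cells. Perform steps 3–6 for $t=1,\dots,H$.
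> 3. Set $\hat\Lambda(w)\leftarrow\sum_{t'\le t}g_{(w,t')}$ and $x\leftarrow\pi(\hat\Lambda)$.
> 4. Unless testing has been switched off, run the tests $(e,j,\sigma)\in E\times\{0,\dots,3L-1\}\times\{\pm1\}$ in a fixed order, stopping if one fires.
> 5. If no test fired, **publish** $\hat\Lambda_t=\hat\Lambda$ and $x_t=x$, and go to the next period.
> 6. Otherwise take $a,\eta,j,\sigma$ from the test that fired. For every cell, set first
> $$g_i\leftarrow\Pi_{[1/U,M]}\big(g_i\exp(\sigma\eta a_i\mathrm e^{j-s_i})\big)\quad\text{and then}\quad s_i\leftarrow s_i+\frac{\eta^2a_i}{12L},$$
> where $\Pi$ is projection onto the interval. Switch testing off permanently if some $s_i\ge3L$, or if more than $2LUM$ tests have fired. Return to step 3.

The algorithm calls $\pi$ at most $H+2LUM+1\le3LUM$ times. The rest of its work is a polynomial number of real arithmetic operations and random draws.

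**Theorem 3 (Privacy Guarantee for Algorithm 1).** For every rule $\pi$, Algorithm 1 is $\epsilon$-differentially private.

**Theorem 4 (Performance Guarantee for Algorithm 1).** Let $\pi$ be any rule, and let the data satisfy Assumption 1. With probability at least $1-\beta$, the demand $\hat\Lambda_t$ is $B$-consistent with $\Lambda_t$ under $\pi$ in every period $t$, where
$$B=O\Big(\frac1\epsilon\log^{7/2}\frac{mnH(\lambda_{\max}+1)}\beta\Big).$$
In particular, if $\pi$ is a rule from Theorem 2, the corresponding conclusion holds in every period.

The proofs are in Appendices A and B. On the instances of Theorem 1, choosing $\beta$ inverse polynomial in $k/\epsilon$ gives $B=\mathrm{polylog}(2k/\epsilon)/\epsilon$ and makes the failure event negligible in expectation. The upper and lower bounds therefore agree up to polylogarithmic factors, for both costs.

**Remark 2 (Equilibria).** The rule need not optimize anything, and it need not be continuous. For example, let it return a Wardrop equilibrium. Then every request is sent along shortest paths for the published latencies $f_e(\hat y_e)$, and the resulting true loads satisfy (3).

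### 4.1 Discussion

A large network may need polynomially many corrections, which is too many to charge to every request. The algorithm avoids this in three ways.

First, the step size depends on the load. A test with synthetic load $v\ge\tau$ detects an error of about $\sqrt{\tau v}$ and changes weights by a relative amount of about $\sqrt{\tau/v}$. Busy links get small corrections, each of which reveals little about one request.

Second, the analysis gives cell $i$ the weight $\mathrm e^{s_i}$. A correction lowers a weighted divergence between the true and synthetic weights by enough to pay for raising the exposures involved. The weighted divergence starts at a polynomial value, so no exposure can grow beyond $O(L)$. Testing one level at a time keeps the weights within a correction comparable. Departures only lower the divergence, and arrivals enter fresh cells.

Third, bounded exposure alone would leave rare transcripts with a large privacy loss. The phantom counts remove them. Roughly, if adding a request multiplies the likelihood of a transcript by $c$, then adding one phantom multiplies it by at least about $c^K$. A phantom costs only a factor $\mathrm e^{-2L}$ in prior probability. So when $\ln c$ is much larger than $2L/K=\epsilon/2$, a phantom explains the transcript better than the request does.

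## 5 Learning from Historical Demand

An operator may have only past data. We treat the Poisson model used in the experiments of [TGYP22]. As those experiments do, we evaluate a policy at the mean demand. We do not bound the expected cost under general day-to-day correlations.

**Theorem 5 (Learning Guarantee).** Suppose the numbers of requests for each pair $w$ on each of $N$ days are independent Poisson variables with unknown means $\bar\Lambda(w)\le\bar\lambda$, where $\bar\lambda>0$ is public. Let $\Phi$ be a cost and $\alpha\in(0,1/2]$. There is an algorithm, $\epsilon$-differentially private with respect to single trips, whose policy $x$ has the following property with probability at least $0.9$. For some $z\ge0$ with $\Phi(z)\le\mathrm{OPT}(\bar\Lambda)$, every link satisfies
$$y_e(x,\bar\Lambda)\le(1+4\alpha)z_e+O\Big(\frac{\log^{7/2}\big(mn(1+N\bar\lambda)\big)}{\alpha\min(\alpha,\epsilon)\,N}\Big).$$

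For fixed $\alpha$ and $\epsilon$, polylogarithmically many days thus bring the additive term below one vehicle per link on any network. The proof is in Appendix C.

## 6 Conclusions

Up to polylogarithmic factors, the worst-case cost of privacy is $\sqrt{\mathrm{OPT}/\epsilon}$ in congestion, for unit capacities and $\mathrm{OPT}\ge1/\epsilon$. For polynomial latencies of bounded degree with non-negative coefficients, it is $1/\epsilon$ extra vehicles per link. These rates are achievable under pure privacy and changing demand. They cannot be improved for static demand, even with $\delta\le\epsilon/30$.

Several questions remain. The exponent $7/2$ and the constants would have to be reduced for practical use. We do not know the best dependence on $\alpha$ in Theorem 5. Finally, our operator is trusted, and it would be useful to know what is possible when each user randomizes their own data.

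## Appendix A: Privacy Analysis (Proof of Theorem 3)

Consider a test that fires with probability $q\in(0,1)$. If its odds are multiplied by $c>0$, then the probability of the outcome $o\in\{0,1\}$, where $1$ means firing, is multiplied by
$$T_o(c)=\frac{c^o}{1+q(c-1)}.$$

**Lemma 3.** If $K\ge1$ and $|K\Delta|\le1/2$, then $T_o(\mathrm e^\Delta)^K\le\exp(oK^2\Delta^2)\,T_o(1+K\Delta)$.

*Proof.* For the denominators, Bernoulli's inequality and $\mathrm e^\Delta-1\ge\Delta$ give
$$\big(1+q(\mathrm e^\Delta-1)\big)^K\ge1+qK\Delta>0.$$
For the numerators, $\mathrm e^{v-v^2}\le1+v$ for $|v|\le1/2$ gives $\mathrm e^{K\Delta}\le\mathrm e^{K^2\Delta^2}(1+K\Delta)$. ∎

The loss factor in Lemma 3 appears only when the test fires.

Let the *transcript* $\omega$ be the finite sequence of all test outcomes. It determines every value of $g$, $s$, $x$, $a$, $\eta$ and $\Delta_u$ during the run, and hence everything that is published. It suffices to show that the transcript is $\epsilon$-differentially private.

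Fix $\omega$. Testing stops once an exposure reaches $3L$, and each increment is at most $1/(12L)$. So for every cell $i$,
$$\sum_{\text{tests that fire}}\eta^2a_i=12L\,s_i^{\rm final}\le36L^2+1\le40L^2.$$
Since $a_i^2\le a_i$, every possible request $u$ satisfies
$$\sum_{\text{tests that fire}}\Delta_u^2\le\rho:=\frac{40L^2}{b^2}.\tag{7}$$

Let $P_{D,\nu}>0$ be the probability of $\omega$ given the data $D$ and the phantom counts $\nu$. Let $P_D=\sum_\nu\mathbb P[\nu]P_{D,\nu}$.

Suppose $D'$ is obtained from $D$ by adding or removing the request $u$. Take the sign $+$ for an addition and $-$ for a removal, and let $\nu'$ be $\nu$ with $\nu_u^\pm$ increased by one. By (6), in each test along $\omega$:

- replacing $D$ by $D'$ multiplies the odds by $\exp(\pm\Delta_u)$;
- replacing $\nu$ by $\nu'$ multiplies the odds by $1\pm K\Delta_u$.

Multiplying Lemma 3 over all tests and using (7), we obtain for every $\nu$
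$$\Big(\frac{P_{D',\nu}}{P_{D,\nu}}\Big)^K\le\mathrm e^{K^2\rho}\,\frac{P_{D,\nu'}}{P_{D,\nu}}.$$
Now apply Jensen's inequality with the weights $\mathbb P[\nu]P_{D,\nu}/P_D$, which sum to one:
$$\Big(\frac{P_{D'}}{P_D}\Big)^K\le\sum_\nu\frac{\mathbb P[\nu]P_{D,\nu}}{P_D}\Big(\frac{P_{D',\nu}}{P_{D,\nu}}\Big)^K\le\frac{\mathrm e^{K^2\rho}}{P_D}\sum_\nu\mathbb P[\nu]P_{D,\nu'}\le\mathrm e^{K^2\rho+2L}.$$
The last step holds because $\mathbb P[\nu]=\mathrm e^{2L}\mathbb P[\nu']$ and the map $\nu\mapsto\nu'$ is injective. By (5),
$$\ln\frac{P_{D'}}{P_D}\le K\rho+\frac{2L}K=\frac{160}{324}\epsilon+\frac\epsilon2\le\epsilon.$$
This holds for every transcript and every ordered pair of adjacent data sets. ∎

## Appendix B: Performance Analysis (Proof of Theorem 4)

### B.1 The good event

There are at most $2n^2H^2\le U^2$ phantom counts. They are all zero except with probability at most $U^2\mathrm e^{-2L}\le\beta/2$. Condition on their being zero.

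Call a test *wrong* if it fires although $Z<6\tau$, or if it does not fire although $Z>8\tau$. Given the past, a test is wrong with probability at most $\mathrm e^{-\tau/b}=\mathrm e^{-3L}$. Every run has at most $3LUM\cdot6Lm$ tests, so the probability that some test is wrong is at most
$$18L^2mUM\,\mathrm e^{-3L}\le18L^2\mathrm e^{-2L}\,\beta/8\le\beta/2.$$
From now on, assume that no test is wrong.

### B.2 The potential

By Assumption 1, every $h_i$ lies in $[1/U,M]$. Define
$$\kappa(h,g)=h\ln\frac{\mathrm eM}g+g,\qquad\Psi=\sum_i\mathrm e^{s_i}\kappa(h_i,g_i).$$
The sum includes cells whose first period has not yet arrived. For $h,g\in[1/U,M]$ we have
$$h\le\kappa(h,g)\le Lh+g.\tag{8}$$
Hence $\Psi\le2LUM$ initially. Since $\kappa$ is increasing in $h$ when $g\le M$, moving to the next period does not increase $\Psi$.

**Lemma 4.** Each execution of step 6 lowers $\Psi$ by at least $\tau$.

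*Proof.* The test that fired has $Z\ge6\tau$. Only cells with $a_i>0$ change, and these satisfy $j\le s_i<j+1$. By definition, $\eta\le1$ and $\eta^2\,a\cdot g\le\tau$.

First consider the change of $g$. Let $\vartheta_i=\sigma\eta a_i\mathrm e^{j-s_i}\in[-1,1]$. As a function of $g$, the quantity $\kappa(h_i,g)$ decreases up to $g=h_i$ and increases afterwards. The projection onto $[1/U,M]$ therefore cannot increase it. Using $\mathrm e^\vartheta\le1+\vartheta+\vartheta^2$, the new weight $g_i'$ satisfies
$$\kappa(h_i,g_i')-\kappa(h_i,g_i)\le-h_i\vartheta_i+g_i(\mathrm e^{\vartheta_i}-1)\le-\vartheta_i(h_i-g_i)+g_i\vartheta_i^2.$$
We have $\mathrm e^{s_i}\vartheta_i=\mathrm e^j\sigma\eta a_i$ and $\mathrm e^{s_i}\vartheta_i^2\le\mathrm e^j\eta^2a_i$. Multiplying by $\mathrm e^{s_i}$ and summing shows that $\Psi$ changes by at most
$$\mathrm e^j\big(-Z+\eta^2\,a\cdot g\big)\le\mathrm e^j(\tau-Z).\tag{9}$$

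Next consider the change of $s$. By (8) and $g_i'\le\mathrm e\,g_i$, we have $\kappa(h_i,g'_i)\le L(h_i+g_i)$. Using $\mathrm e^v-1\le2v$ on $[0,1]$, the potential increases by at most
$$\sum_i\mathrm e^{j+1}\,\frac{2\eta^2a_i}{12L}\,L(h_i+g_i)\le\frac{\mathrm e^j}2\,\eta^2\,a\cdot(h+g)\le\frac{\mathrm e^j}2(2\tau+Z).\tag{10}$$
The last step uses $\eta^2\,a\cdot h\le\eta^2\,a\cdot g+\eta|a\cdot(h-g)|\le\tau+Z$.

Adding (9) and (10), the total change is at most $\mathrm e^j(2\tau-Z/2)\le-\tau$. ∎

### B.3 From the potential to consistency

The potential is positive and $\tau\ge1$, so at most $2LUM$ tests fire. By (8), at all times $\mathrm e^{s_i}/U\le\Psi\le2LUM$. Hence
$$s_i\le\ln(2LU^2M)<3L.$$
Testing is therefore never switched off, and every cell always has a level in $\{0,\dots,3L-1\}$.

Consider the moment of publication in period $t$, and fix a link $e$. Let $a^{(j)}$ be the test vector for level $j$, and put $v_j=a^{(j)}\cdot g$. Neither sign fired, so
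$$|a^{(j)}\cdot(h-g)|\le8\tau/\eta=8\sqrt{\tau(v_j+\tau)}.$$
By construction, $\sum_jv_j=\hat y_e$. The offsets $1/U$ in the true weights sum to at most one, so $\sum_ja^{(j)}\cdot h\in[y_e,y_e+1]$. Applying the Cauchy–Schwarz inequality over the $3L$ levels,
$$|y_e-\hat y_e|\le1+8\sqrt{3L\tau(\hat y_e+3L\tau)}\le9\sqrt{3L\tau(\hat y_e+3L\tau)}\le\sqrt{B\hat y_e}+B,$$
because $B=81\cdot3L\tau$. Every entry of $\hat\Lambda_t$ is at least $1/U$, so $\hat\Lambda_t$ is $B$-consistent with $\Lambda_t$. ∎

## Appendix C: Generalization Analysis (Proof of Theorem 5)

Pool the $N$ days into one demand $S$. Its entries are independent Poisson variables with mean vector $\mu=N\bar\Lambda$. Run Algorithm 1 with $H=1$, privacy parameter $\epsilon'=\min(\epsilon,\alpha/20)$, $\beta=0.01$ and $\lambda_{\max}=100n^2N\bar\lambda$. Let $B$ be the resulting value in (5), and put $C=2B/(\alpha N)$. As the rule, apply to $\hat\Lambda/N$ the rule of Lemma 2 for
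$$\psi(v)=\big((1-\alpha)v-C\big)_+.$$
Privacy follows from Theorem 3.

Write $a_e=(x_e^w)_{w\in W}$. By Markov's inequality, Assumption 1 fails with probability at most $0.01$. By Theorem 4, with probability at least $0.98$ every link satisfies
$$|a_e\cdot S-a_e\cdot\hat\Lambda|\le\sqrt{B\,a_e\cdot\hat\Lambda}+B\le\frac\alpha2\,a_e\cdot\hat\Lambda+\frac B\alpha.\tag{11}$$

We compare $S$ with $\mu$ by the monitor argument of [BNS+16]. Put $c=\mathrm e^{2\epsilon'}$ and $a_0=0$. Consider either of the two scores
$$a_e\cdot\mu-c\,a_e\cdot S\qquad\text{and}\qquad a_e\cdot S-c\,a_e\cdot\mu,\qquad e\in E\cup\{0\}.$$
For fixed $x$, one trip changes a score by at most $c$. For the analysis only, select $e$ with probability proportional to $\exp(\epsilon'\cdot\text{score}/(2c))$. This selection is $\epsilon'$-differentially private [MT07], and its expected score is within $2c\ln(m+1)/\epsilon'$ of the maximum [BNS+16].

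By composition, the selected vector $a$ is a $2\epsilon'$-differentially private function of $S$. The Poisson identity $\mathbb E[S_wF(S)]=\mu_w\mathbb E[F(S+\mathbb 1_w)]$ then gives
$$c^{-1}\,\mathbb E[a\cdot\mu]\le\mathbb E[a\cdot S]\le c\,\mathbb E[a\cdot\mu].$$
Thus the expected selected score is at most zero, and the expected maximum score is at most $2c\ln(m+1)/\epsilon'$. The maximum is non-negative because $a_0=0$. By Markov's inequality, with probability at least $0.96$ the maxima of both scores are at most $100c\ln(m+1)/\epsilon'\le B$.

Combine this with (11), using $c\le\mathrm e^{\alpha/10}$ and $\alpha\le1/2$. With probability at least $0.94$, every link satisfies
$$|a_e\cdot\mu-a_e\cdot\hat\Lambda|\le\alpha\,a_e\cdot\hat\Lambda+2B/\alpha.$$
With $\hat y=y(x,\hat\Lambda/N)$, this reads $|y_e(x,\bar\Lambda)-\hat y_e|\le\alpha\hat y_e+C$. Hence $z=\psi(\hat y)$ satisfies $z\le y(x,\bar\Lambda)$, and Lemma 2 gives $\Phi(z)\le\mathrm{OPT}(\bar\Lambda)$. Finally,
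$$y_e(x,\bar\Lambda)\le\frac{1+\alpha}{1-\alpha}(z_e+C)+C\le(1+4\alpha)z_e+4C,$$
and $4C=O\big(L^{7/2}/(\alpha\epsilon'N)\big)$. ∎
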